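# Generic uniqueness for SPECT and PET with unknown attenuation from an arbitrarily short arc of views

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the recovery of both the activity $f$ and the attenuation $\mu$ from planar emission data. Let $\Omega$ be a bounded domain, let $k\ge0$ be an integer, and let $\mu\in W^{k,\infty}(\mathbb R^2)$ vanish outside $\Omega$. We prove that, for all $f$ in a residual subset of $C_0^k(\Omega)$, the SPECT data on any arc of views determine $(f,\mu)$ among all $W^{k,\infty}$ pairs that vanish outside $\Omega$. The same holds for PET without time-of-flight information. Both PET and short-arc SPECT are formally underdetermined, with one number per line for two unknown functions. For $k=0$ the competing pairs are merely bounded and measurable, and one residual set serves all bounded attenuations of bounded variation. For such pairs, Tikhonov regularization on a box containing the true pair converges to it for every a priori guess.

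**AMS Classification.** 44A12, 35R30, 65J20, 92C55

## 1 Introduction

Emission tomography with unknown attenuation leads to the nonlinear equation

$$F(f,\mu)=g \tag{1.1}$$

for an activity $f$ and an attenuation $\mu$ in the plane. For $x\in\mathbb R^2$ and $\theta\in S^1$ set

$$D\mu(x,\theta)=\int_0^\infty\mu(x+t\theta)\,dt,\qquad L\mu(x,\theta)=\int_{\mathbb R}\mu(x+t\theta)\,dt .$$

The operator $F$ is one of

$$R(f,\mu)(x,\theta)=\int_{\mathbb R}f(x+t\theta)\,e^{-D\mu(x+t\theta,\theta)}\,dt,\qquad P(f,\mu)=e^{-L\mu}Lf . \tag{1.2}$$

The first models Single Photon Emission Computed Tomography (SPECT), the second Positron Emission Tomography (PET). Both are constant along lines. We assume that $g$ is known for $\theta$ in a nonempty open arc $I\subset S^1$, where $I=S^1$ is allowed.

Tikhonov regularization was applied to (1.1) by Dicken [8]. Our starting point is the paper [20] of Ramlau, who computes global minimizers of the Tikhonov functional by fixed point iterations under a small source condition. He applies them to SPECT and remarks that, owing to non-uniqueness, the activity can be recovered accurately but the attenuation cannot. This raises the question of what a global minimizer approximates. Do the data determine $f$, and how much of $\mu$ do they determine?

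The simultaneous recovery problem goes back to [4]; see [11] for a recent account. Smooth radial pairs are not determined by their SPECT data [22]. Positive results concern point sources [16], constant attenuation [21], and classes of piecewise constant attenuations [3, 12, 13]. Range conditions were used in [2]. Stefanov [22] proved local uniqueness and Hölder stability near generic pairs, for perturbations supported in a non-trapping set. His method uses both orientations of each line, which give two equations for the two unknowns. For PET, additional time-of-flight data determine $L\mu$ up to a constant on the lines that meet the activity [6].

If $I$ is shorter than a half circle, SPECT gives only one equation per line, and PET never gives more. We know of no uniqueness theorem for these cases without a structural assumption on $f$ or $\mu$. We show that uniqueness is nevertheless generic.

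Let $X^k$ denote the real compactly supported functions in $W^{k,\infty}(\mathbb R^2)$. Our assumptions are the following.

I) $k\ge0$ is an integer and $\Omega\subset\mathbb R^2$ is bounded, open, connected and nonempty. The activity lies in $\mathcal A$, which is either the closure $C_0^k(\Omega)$ of $C_c^\infty(\Omega)$ in $C^k(\mathbb R^2)$ or the cone of its nonnegative elements.

II) The attenuation lies in a fixed set $\mathcal M\subset X^k$ that is contained in a $\sigma$-compact subset of $W^{k,1}(\mathbb R^2)$.

III) The competing pair $(\tilde f,\tilde\mu)$ lies in $X^k\times X^k$.

Condition II holds if $\mathcal M$ consists of any single element of $X^k$. For $k=0$ it also holds for the set of all elements of $X^0$ of bounded variation. Condition III involves no closeness, smallness or sign assumption.

Under I–III we prove the following for all $f$ in a residual subset of $\mathcal A$ (Theorem 10).

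- If the SPECT or the PET data of the two pairs agree on some arc, then $\tilde f$ is a positive multiple of $f$.
- If in addition $\tilde\mu=\mu$ outside $\Omega$, as when $\Omega$ is the whole body, then $(\tilde f,\tilde\mu)=(f,\mu)$.
- For SPECT with $I=S^1$, the pairs coincide without this additional assumption.

The proof adds small oscillations on many scales to $f$. A competing pair must reproduce their trace in the data, and its $k$-th derivatives then form a martingale in the scales. The missing second equation leaves this martingale one free parameter at each step. We show that it can stay bounded only if the pairs satisfy an algebraic identity, and we then exclude the nontrivial solutions of that identity.

The mechanism belongs to the theory of the non-inequalities of Ornstein [19] and de Leeuw and Mirkil [7], in particular to their proofs by laminates and rank-one convexity [5, 15]. We also use the linearization from [22] and two-scale limits [1].

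Section 2 collects estimates for the transport equation. Section 3 derives the martingale problem, and Section 4 solves it. Uniqueness is proved in Section 5 and applied to Tikhonov regularization in Section 6.

## 2 Some results on the transport equation

Let $X^k_M$ consist of the functions with $W^{k,\infty}$ norm at most $M$ and support in the closed disc $B_M$ of radius $M$ about $0$. It is compact and metrizable in the weak* topology, and $\rightharpoonup$ denotes weak* convergence. In this section $B$ is any fixed disc, and constants may depend on $k$, $M$ and $B$.

For $p=(f,\mu)$ the function

$$u_p(x,\theta)=e^{D\mu(x,\theta)}\int_{-\infty}^0f(x+t\theta)\,e^{-D\mu(x+t\theta,\theta)}\,dt$$

solves $\theta\cdot\nabla u_p+\mu u_p=f$. For $x\in B$ and large $T$ we have $R(p)(x,\theta)=u_p(x+T\theta,\theta)$. To treat both operators together, put

$$(\Lambda,U_p)=\begin{cases}(D,u_p)&\text{if }F=R,\\ (L,Lf)&\text{if }F=P,\end{cases}\qquad w_p=e^{-\Lambda\mu}\,(1,-U_p). \tag{2.1}$$

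For $p\in(X_M^k)^2$, the functions $\Lambda\mu$, $U_p$ and $F(p)$ are bounded in $W^{k,\infty}(B)$ uniformly in $\theta$. They are also continuous in $\theta$ with values in $L^2(B)$. This is clear for continuous $p$. It follows in general because, on $(X^0_M)^2$, they are Lipschitz in $p$ from $L^1$ to $L^1(B)$, uniformly in $\theta$. Hence an identity between them that holds almost everywhere on $V\times I$ holds for every $\theta\in I$ and almost every $x\in V$.

Polar coordinates give

$$\|D\mu(x,\cdot)-D\mu(x',\cdot)\|_{L^1(S^1)}\le\int|\mu(x+y)-\mu(x'+y)|\,\frac{dy}{|y|}. \tag{2.2}$$

Translations are continuous in $L^3$ and $|y|^{-1}\in L^{3/2}_{loc}$. Thus $\Lambda\mu$ is also continuous in $x$ with values in $L^2(S^1)$.

Let $z_n\rightharpoonup0$ be a vector valued sequence with components in $X^k_M$. Its Fourier transforms define

$$e_n(\theta)=\int\frac{|\hat z_n(\xi)|^2}{1+|\xi\cdot\theta|}\,d\xi,\qquad e_*=\limsup_n\|\hat z_n\|_{L^2}^2 .$$

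If $k\ge1$, then $z_n\to0$ uniformly and $e_*=0$. The first statement below is a form of velocity averaging [10].

**Proposition 1** *We have $\int_{S^1}e_n\,d\theta\to0$. If $\theta_{l,n}\to\theta_l$ for $l=1,\dots,J$ and the $\theta_l$ are pairwise non-parallel, then*

$$\limsup_n\sum_{l=1}^Je_n(\theta_{l,n})\le e_* . \tag{2.3}$$

Proof:
The $\hat z_n$ are uniformly bounded and tend to zero pointwise, so bounded sets of frequencies contribute nothing in the limit. The first claim follows because $\int(1+|\xi\cdot\theta|)^{-1}d\theta\to0$ as $|\xi|\to\infty$.

There is $c>0$ such that, for large $n$ and $\xi\neq0$, at most one index $l$ satisfies $|\xi\cdot\theta_{l,n}|<c|\xi|$. The sum of the $J$ weights is then at most $1+J/(c|\xi|)$, which gives (2.3). □

We call $r_n(x,\theta)$ a *remainder* if

$$\|r_n(\cdot,\theta)\|_{L^1(B)}\le Ce_n(\theta)+o(1)\quad\text{uniformly in }\theta .$$

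A sequence $G_n$ with limit $G$ *has the kernel* $K$ if, up to a remainder,

$$\nabla^k(G_n-G)(x,\theta)=\int_{\mathbb R}K(x,t,\theta)\cdot\nabla^kz_n(x+t\theta)\,dt . \tag{2.4}$$

The dot acts on the components of $z_n$, so both sides are symmetric $k$-tensors.

**Proposition 2** *Let $p_n=(f_n,\mu_n)\rightharpoonup p=(f,\mu)$ in $(X^k_M)^2$ and $z_n=p_n-p$. Each of the following sequences converges in $L^2(B\times S^1)$ to the corresponding function of $p$ and has the stated kernel. In the second row, $w_p$ is the SPECT weight.*

| sequence | kernel |
|---|---|
| $F(p_n)$ | $w_p(x+t\theta,\theta)$ |
| $u_{p_n}$ | $1_{t<0}\,e^{D\mu(x,\theta)}\,w_p(x+t\theta,\theta)$ |
| $e^{D\mu_n}$ | $1_{t>0}\,e^{D\mu(x,\theta)}\,(0,1)$ |
| $Lf_n$ | $(1,0)$ |
| $e^{L\mu_n}$ | $e^{L\mu(x,\theta)}\,(0,1)$ |

Proof:
Write $z_n=(\delta f,\delta\mu)$ and $v=u_{p_n}-u_p$. A prime denotes differentiation along a line with direction $\theta$. Then

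$$v'+\mu_nv=\delta f-u_p\,\delta\mu,\qquad v'+\mu v=\delta f-u_p\,\delta\mu-v\,\delta\mu . \tag{2.5}$$

Let $k=0$. Fix a line and a sufficiently long bounded interval $J$ on it. Along the line, $u_p$ and the integrating factors of (2.5) are uniformly Lipschitz, so they act as multipliers on $H^{\pm1/2}$. The first equation therefore gives

$$\|v\|_{H^{1/2}(J)}\le C\|z_n\|_{H^{-1/2}(\mathbb R)}.$$

By the second, the error $r$ in (2.4) for $u_{p_n}$ solves $r'+\mu r=-v\,\delta\mu$ with zero initial value. For $|g|\le1$, Fubini's theorem gives $\int_Jgr=-\int_J\tilde g\,v\,\delta\mu$, where $\tilde g$ is bounded in $W^{1,\infty}(J)$. Hence

$$\|r\|_{L^1(J)}\le C\|v\|_{H^{1/2}(J)}\|\delta\mu\|_{H^{-1/2}(\mathbb R)}.$$

Integration over the parallel lines yields

$$\|r(\cdot,\theta)\|_{L^1(B)}+\|v(\cdot,\theta)\|^2_{L^2(B)}\le Ce_n(\theta). \tag{2.6}$$

This settles $u_{p_n}$ and $R(p_n)$.

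Since $Dg(x,\theta)=u_{(g,0)}(x,-\theta)$, the squared $L^2(B)$ norms of $Dz_n$ and $Lz_n$ are also at most $Ce_n(\theta)$. The other kernels follow from Taylor's formula, whose error is quadratic in these quantities. Proposition 1 gives the convergence in $L^2(B\times S^1)$, for every $k$.

Let $k\ge1$. Then $z_n$ and $v$ are bounded in $W^{k,\infty}$ and tend to zero uniformly. Hence they tend to zero in $C^{k-1}$, uniformly in $\theta$. Leibniz' rule applied to (2.5) gives

$$(\nabla^kv)'+\mu\nabla^kv=\nabla^k\delta f-u_p\nabla^k\delta\mu+o(1)\quad\text{in }L^\infty .$$

Integrating along lines, we obtain the kernels of $u_{p_n}$ and $R(p_n)$. The others follow in the same way from the product and chain rules. □

We also need uniqueness for known attenuation. For more regular $\mu$ this is part of the theory of [18, 17]. We include the argument for bounded $\mu$.

**Proposition 3** *If $f,\mu\in X^0$ and $R(f,\mu)=0$ on $\mathbb R^2\times I$, then $f=0$.*

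Proof:
Write $\theta=(\cos\phi,\sin\phi)$, and let $\mathcal H$ be the Hilbert transform in the variable $x\cdot\theta^\perp$. For smooth $\mu$ and one fixed choice of sign, the function

$$\omega=D\mu-\tfrac12(1\pm i\mathcal H)L\mu$$

contains only Fourier modes $e^{ij\phi}$ with $j>0$, see [17]. Its real part $D\mu-\frac12L\mu$ is bounded in terms of $\|\mu\|_\infty$ and the support. By mollification, $e^{\pm\omega(x,\cdot)}$ belongs to the Hardy space $H^\infty$ for almost every $x$, also when $\mu\in X^0$.

For $j\ge0$ the function

$$\phi\mapsto e^{ij\phi}\int f(x)\,e^{-\omega(x,\theta)}(x\cdot\theta^\perp)^j\,dx$$

lies in $H^\infty$ and vanishes on $I$, so it vanishes identically. Thus all moments of the line integrals of $fe^{-\omega}$ vanish, and $R(f,\mu)=0$ for all directions.

It follows that $v=e^{-\omega}u_{(f,\mu)}$ has compact support in $x$. Moreover, $\theta\cdot\nabla v=fe^{-\omega}$ has no negative modes. After a Fourier transform in $x$, the modes of $v$ satisfy $|\hat v_{j-1}(\xi)|=|\hat v_{j+1}(\xi)|$ for $j<0$. Square summability forces $v_j=0$ for $j\le0$. The real function $u_{(f,\mu)}=e^\omega v$ then has only positive modes. So it vanishes, and $f=0$. □

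## 3 Oscillating activities

Fix an arc $I$ and an open disc $V$ with $\overline V\subset\Omega$. Let $z_n\rightharpoonup0$ be as above. Consider a bounded function $K(x,t,\theta)$ that is continuous in $\theta\in I$ with values in $L^2(V\times(-T,T))$ for each $T$. We call $K$ an *annihilator* of $(z_n)$ if

$$\int K(x,t,\theta)\cdot\nabla^kz_n(x+t\theta)\,dt=A_n(x)+\kappa(x,\theta)B_n(x)+r_n(x,\theta) \tag{3.1}$$

for $x\in V$ and every $\theta\in I$. Here $r_n$ is a remainder on $V$, the sequences $A_n,B_n$ are bounded in $L^\infty(V)$, and $\kappa$ is bounded and continuous in $\theta$ with values in $L^2(V)$.

For $\psi\in C_c^\infty(V\times(\mathbb R\setminus\{0\}))$ put

$$W_\psi(y,\theta)=\int\psi(y-t\theta,t)\,K(y-t\theta,t,\theta)\,dt .$$

This function is continuous in $\theta$ with values in $L^2(\mathbb R^2)$.

An *amplitude with direction* $\theta$ is a weak* limit of $e^{-i\xi_n\cdot x}\nabla^kz_n$, where $|\xi_n|\to\infty$ and $\xi_n\cdot\theta/|\xi_n|\to0$. We write $N(\theta)=(\theta^\perp)^{\otimes k}$, with $N(\theta)=1$ if $k=0$.

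**Proposition 4** *Each component of an amplitude with direction $\theta$ is pointwise a multiple of $N(\theta)$. Let $K$ be an annihilator, and let $Z_1,\dots,Z_J$ be amplitudes along a common subsequence, with pairwise non-parallel directions $\theta_l\in I$. Then*

$$\sum_{l=1}^J\Big|\int W_\psi(y,\theta_l)\cdot Z_l(y)\,dy\Big|\le C_\psi e_* , \tag{3.2}$$

*where $C_\psi$ does not depend on $J$, the amplitudes or the subsequence.*

Proof:
Let $k\ge1$, and choose unit vectors $\theta_n\perp\xi_n$ with $\theta_n\to\theta$. Then

$$e^{-i\xi_n\cdot x}(\theta_n\cdot\nabla)\nabla^{k-1}z_n=(\theta_n\cdot\nabla)\big(e^{-i\xi_n\cdot x}\nabla^{k-1}z_n\big)\to0$$

in distributions. A symmetric tensor whose contraction with $\theta$ vanishes is a multiple of $N(\theta)$. This proves the first claim.

For (3.2), let $\xi_{l,n}$ be the frequencies of $Z_l$. Along a further subsequence, $e^{-i\xi_{l,n}\cdot x}(A_n,B_n)\rightharpoonup(A^l,B^l)$. Given $\sigma\in\mathbb R$, choose $\theta_{l,n}\to\theta_l$ with $\xi_{l,n}\cdot\theta_{l,n}=\sigma$ for large $n$. Multiply (3.1) at $\theta=\theta_{l,n}$ by

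$$e^{-i\xi_{l,n}\cdot x}=e^{i\sigma t}e^{-i\xi_{l,n}\cdot(x+t\theta_{l,n})}$$

and take weak limits. This is permitted because $K$ and $\kappa$ converge strongly along $\theta_{l,n}$. By (2.3) and lower semicontinuity of the norm,

$$\sum_l\Big\|\int e^{i\sigma t}K(\cdot,t,\theta_l)\cdot Z_l(\cdot+t\theta_l)\,dt-A^l-\kappa(\cdot,\theta_l)B^l\Big\|_{L^1(V)}\le Ce_*$$

for every $\sigma$.

Write $\psi(x,t)=\int\hat\psi(x,\sigma)e^{i\sigma t}d\sigma$, so that $|\hat\psi|\le C_\psi(1+\sigma^2)^{-1}$. Integrate the expressions inside the norms against $\hat\psi$ in $x$ and $\sigma$. The terms with $A^l$ and $B^l$ drop out, since $\int\hat\psi\,d\sigma=\psi(x,0)=0$. What remains is (3.2). □

For $k=0$ the right-hand side of (3.2) need not vanish. However, it bounds the total over all directions. We will make it negligible by spreading each oscillation over many nearby directions.

Let $\mathbb T=\mathbb R/2\pi\mathbb Z$ carry normalized measure. A *pattern* consists of directions $\theta_1,\dots,\theta_d$, with repetitions allowed, and bounded real functions $h_j(\tau_1,\dots,\tau_j)$ on $\mathbb T^j$. Each $h_j$ has mean zero in $\tau_j$, and

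$$\Big|\sum_jh_jN(\theta_j)\Big|\le1 .$$

A *response with bound $C$* consists of bounded $\mathbb R^2$-valued functions $H_j=(H_j',H_j'')$ of $(\tau_1,\dots,\tau_j)$. Each $H_j$ has mean zero in $\tau_j$, and

$$\Big|\sum_jN(\theta_j)\otimes H_j\Big|\le C .$$

Fix $\chi\in C_c^\infty(\Omega)$ with $\chi=1$ on $V$.

**Proposition 5** *There are smooth functions $\varphi_n\rightharpoonup0$, bounded in $C^k$ and supported in $\operatorname{supp}\chi$, with the following property. Let $z_n\rightharpoonup0$ have four components in $X_M^k$. Assume that the first is $\varepsilon\varphi_n$ with $\varepsilon>0$, and that the second tends to zero in $W^{k,1}$.*

*Then there is $C$ such that every pattern with directions in $I$ has responses $H_j(y,\cdot)$ with bound $C$, measurable in $y\in V$, for which every annihilator $K$ satisfies*

$$K(x,t,\theta_j)\cdot\big(h_j(\tau),\,0,\,H_j(x+t\theta_j,\tau)\big)=0 \tag{3.3}$$

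*for all $j$ and almost all $(x,t,\tau)$ with $x,\ x+t\theta_j\in V$.*

Proof:
*Step 1: construction.* Fejér means of a pattern are again patterns. By separability there is a sequence of patterns $\Pi_1,\Pi_2,\dots$ with trigonometric polynomials $h_j$, such that every pattern is the limit of a subsequence. Convergence means that $d$ is fixed, the directions converge, and the $h_j$ converge in $L^2$.

Let $\rho_1,\rho_2,\dots$ be rescaled translates of one smooth bump on $\mathbb T$, with values in $[0,1]$ and disjoint supports. Let $\bar\rho_m>0$ be the mean of $\rho_m$. The mean of $\rho_m^2$ is $c_*\bar\rho_m$, with $c_*>0$ independent of $m$.

For the pattern $\Pi_m=(\theta_j,h_j)$ and $\lambda>1$ define

$$\tau_j(x)=\lambda^{j+1}\theta_j^\perp\cdot x+\gamma_j\cos(\eta\lambda^{j+1}\theta_j\cdot x),$$

$$\varphi_{m,\lambda}(x)=\rho_m(\lambda x_1)\sum_j\lambda^{-(j+1)k}\,h_j^{(-k)}(\tau_1(x),\dots,\tau_j(x)).$$

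Here $h_j^{(-k)}$ is the $k$-fold primitive in $\tau_j$ with mean zero. For $k\ge1$ take $\gamma_j=0$ and $\eta=1$. For $k=0$ these parameters depend on $m$ and are chosen below.

Let $\nu\in\mathbb Z^d\setminus\{0\}$ have last nonzero entry $\nu_j$. There are absolutely convergent expansions

$$e^{-i\nu_j\tau_j(x)}=\sum_{l\in\mathbb Z}c_l\,e^{-i\lambda^{j+1}(\nu_j\theta_j^\perp+l\eta\theta_j)\cdot x},\qquad
\frac{\rho_m(\lambda x_1)}{\bar\rho_m}\prod_{j'<j}e^{-i\nu_{j'}\tau_{j'}(x)}=\sum_ag_a\,e^{-i\zeta_a(\lambda)\cdot x}. \tag{3.4}$$

The coefficients are independent of $\lambda$ and $\eta$, and $\zeta_a(\lambda)=O(\lambda^j)$ for each $a$. The $g_a$ depend only on $m$, $\nu$ and $\gamma_1,\dots,\gamma_{j-1}$. The $c_l$ are the Fourier coefficients of $\exp(-i\nu_j\gamma_j\cos s)$. Thus $\sum|c_l|^2=1$, and van der Corput's lemma gives $\sup_l|c_l|\to0$ as $\gamma_j\to\infty$.

For $k=0$ we can therefore choose $\gamma_1,\dots,\gamma_d$ in turn, and then $\eta>0$, so that

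$$\sup_l|c_l|\sum_a|g_a|\le\frac1m,\qquad\sum_{|l|\eta>1/m}|c_l|^2\le\frac1{m^2}\qquad\text{for }0<|\nu|\le m . \tag{3.5}$$

For $k\geq1$, the derivatives of $\varphi_{m,\lambda}$ of order less than $k$ are $O(\lambda^{-1})$, and

$$\nabla^k\varphi_{m,\lambda}=\rho_m(\lambda x_1)\sum_jh_j(\tau(x))N(\theta_j)+O(\lambda^{-1}). \tag{3.6}$$

For $k=0$, (3.6) holds without error. Choose $\lambda_n\to\infty$ so fast that these $O(\lambda_n^{-1})$ terms, summed over $m\le n$, are at most $1/n$. Set

$$\varphi_n=\chi\sum_{m\le n}\varphi_{m,\lambda_n}.$$

The $\rho_m$ have disjoint supports, so $\varphi_n$ is bounded in $C^k$.

For fixed $m$, the phases $\lambda x_1$, $\lambda^{j+1}\theta_j^\perp\cdot x$ and $\eta\lambda^{j+1}\theta_j\cdot x$ become jointly equidistributed as $\lambda\to\infty$. Indeed, every nontrivial integer combination of their gradients tends to infinity. Hence $(\lambda x_1,\tau(x))$ becomes equidistributed in $\mathbb T^{1+d}$, and $\varphi_{m,\lambda}\rightharpoonup0$. The summands with $m>m_0$ are supported in a periodic set whose density tends to zero as $m_0\to\infty$. Thus $\varphi_n\rightharpoonup0$.

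*Step 2: two-scale limits.* From now on $\lambda=\lambda_n$. By equidistribution and a diagonal argument, we may pass to a subsequence along which, for each $m$,

$$\int\Psi(x,\tau(x))\frac{\rho_m(\lambda_nx_1)}{\bar\rho_m}\nabla^kz_n\,dx\to\iint\Psi\,Z^m\,dx\,d\tau\qquad\text{for all }\Psi\in C_c(\mathbb R^2\times\mathbb T^d).$$

The limit functional is bounded by $C_0\|\Psi\|_{L^1}$, where $C_0=\sup_n\|\nabla^kz_n\|_\infty$. Hence $|Z^m|\le C_0$. By (3.6), the first component of $Z^m$ on $V$ is $\varepsilon c_*\sum h_jN(\theta_j)$. The second component is zero.

*Step 3: Fourier coefficients.* We may also assume that, for all $m,\nu,a,l$, the amplitude $Z_{a,l}$ with frequencies

$$\zeta_a(\lambda_n)+\lambda_n^{j+1}(\nu_j\theta_j^\perp+l\eta\theta_j)$$

exists. Its direction $\theta^{(l)}$ is the normalization of $\theta_j-(l\eta/\nu_j)\theta_j^\perp$. These directions are pairwise non-parallel, and $|\theta^{(l)}-\theta_j|\le|l|\eta$. By (3.4), the $\nu$-th Fourier coefficient of $Z^m$ is

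$$Z^m_\nu=\sum_lc_lY_l,\qquad Y_l=\sum_ag_aZ_{a,l}.$$

Let $k\ge1$. Only $l=0$ occurs, and $e_*=0$. By Proposition 4, the components of $Z^m_\nu$ are multiples of $N(\theta_j)$, and $\int W_\psi(\cdot,\theta_j)\cdot Z^m_\nu=0$ if $\theta_j\in I$.

Let $k=0$. For a finitely supported sequence $(b_l)$, equidistribution gives

$$\Big|\sum b_lY_l\Big|\le C_0\Big\|\sum b_le^{-ils}\Big\|_{L^1(\mathbb T)}\le C_0\|b\|_{\ell^2}\quad\text{almost everywhere}.$$

Hence $\sum_l\|Y_l\|_{L^2}^2\le C$, independently of $m$ and $\nu$.

Suppose that $|\nu|\le m$ and that the $1/m$-neighbourhood of $\theta_j$ lies in $I$. In the terms with $|l|\eta\le1/m$, replace $W_\psi(\cdot,\theta_j)$ by $W_\psi(\cdot,\theta^{(l)})$ and apply (3.2) for each $a$. Estimate the replacement error and the terms with $|l|\eta>1/m$ by the Cauchy–Schwarz inequality. With (3.5) we obtain

$$\Big|\int W_\psi(\cdot,\theta_j)\cdot Z^m_\nu\Big|\le\frac{C_\psi e_*}m+C\sup_{|\theta-\theta_j|\le1/m}\|W_\psi(\cdot,\theta)-W_\psi(\cdot,\theta_j)\|_{L^2}+\frac{C\|W_\psi(\cdot,\theta_j)\|_{L^2}}m . \tag{3.7}$$

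*Step 4: passage to a given pattern.* Let $(\theta_j,h_j)$ now be any pattern with directions in $I$. Let $m\to\infty$ along a subsequence for which $\Pi_m$ converges to it and $Z^m\rightharpoonup Z$. The right-hand side of (3.7) tends to zero.

Thus, for every $k$ and every $\nu$ with last nonzero entry $\nu_j$, the components of $Z_\nu$ are multiples of $N(\theta_j)$, and $\int W_\psi(\cdot,\theta_j)\cdot Z_\nu=0$. Since $\psi$ is arbitrary,

$$K(x,t,\theta_j)\cdot Z_\nu(x+t\theta_j)=0\quad\text{almost everywhere on }V\times\mathbb R.$$

Sum $Z_\nu e^{i\nu\cdot\tau}$ over these $\nu$. The result is the difference of the conditional expectations of $Z$ given $\tau_1,\dots,\tau_j$ and given $\tau_1,\dots,\tau_{j-1}$. On $V$ it has the form $\varepsilon c_*N(\theta_j)\otimes(h_j,0,H_j)$. This defines $H_j$ and proves (3.3). The sum of these differences is $Z$ minus its mean, so the response has bound $2C_0/(\varepsilon c_*)$. □

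## 4 A rigidity theorem for bounded martingales

Equality of the data will impose one linear equation on each pair $(H_j',H_j'')$. We now show that the remaining freedom is not enough to keep the response bounded.

**Theorem 6** *Let $\vartheta_0,\dots,\vartheta_{2k+2}$ be pairwise non-parallel directions. There is a countable family of patterns, using only these directions, with the following property.*

*Let $U_i,E_i$ be real numbers with $U_i\ne U_0$ for $1\le i\le k+2$. Suppose that all patterns of the family have responses with a common bound $C$ such that*

$$H_j'-U_iH_j''=E_ih_j\qquad\text{whenever }\theta_j=\vartheta_i . \tag{4.1}$$

*Then the slopes $s_i=(E_i-E_0)/(U_i-U_0)$, $1\le i\le k+2$, are all equal.*

Proof:
Put $N_i=N(\vartheta_i)$. By Vandermonde's determinant, any $k+1$ of these tensors form a basis of the symmetric $k$-tensors. Hence there is a relation

$$\sum_{i=1}^{k+2}c_iN_i=0, \tag{4.2}$$

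unique up to a factor, and all its coefficients are nonzero. We normalize it so that $\sum|c_i|<1$.

Call the $k+1$ indices $0,k+3,\dots,2k+2$ *neutral*. Let $\pi$ be the linear form with $\pi(N_0)=1$ and $\pi(N_i)=0$ for $i>k+2$. The basis property gives $\pi(N_i)\ne0$ for $1\le i\le k+2$.

*The patterns.* Let $\epsilon_j=\operatorname{sign}\sin\tau_j$ and $h_j=\beta_j(\epsilon_1,\dots,\epsilon_{j-1})\,\epsilon_j$. The partial sums $Q_j=\sum_{l\le j}h_lN(\theta_l)$ are functions on the nodes of a binary tree. For $S,T\in\mathbb N$ we build a pattern of $S$ consecutive blocks, keeping $|Q_j|<1$ at all nodes. Within a block, we set $\beta_j=0$ once a sign $-1$ has occurred in that block. It remains to prescribe $\beta_j$ on the branch with signs $+1$. This is done in two phases.

In the *return phase* we run $J$ times through the neutral directions. If the block starts at a node with $Q=\sum_{i\ \mathrm{neutral}}q_iN_i$, we take $\beta_j=-q_i/J$ at each step with direction $\vartheta_i$. All resulting values lie within $O(1/J)$ of the segment from $Q$ to $0$. There are finitely many starting nodes, so for large $J$ all values remain in the open unit ball. The branch with signs $+1$ ends at $0$.

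In the *cycling phase* we run $T$ times through $\vartheta_1,\dots,\vartheta_{k+2}$, with $\beta_j=c_i$ at each step with direction $\vartheta_i$. By (4.2), the new values have norm at most $\sum|c_i|<1$.

*The responses.* Taking conditional expectations, we may assume that the $H_j$ depend only on the signs. Then

$$G_j=\sum_{l\le j}\pi(N(\theta_l))\,\big(H_l'-U_0H_l''-E_0h_l\big)$$

is a real martingale on the tree. It satisfies $|G_j|\le C'$, with $C'$ independent of $S$ and $T$. Its increments vanish at all neutral steps, by (4.1) for the index $0$ and by the choice of $\pi$ for the others.

The maximum of $G_j$ over the nodes of level $j$ is nondecreasing in $j$. So there is a block during which it increases by at most $C'/S$. Let $\bar G$ be its value at the end of this block. Start at a node where $G$ is maximal at the beginning of the block, and follow the signs $+1$.

The deficit $\bar G-G$ starts at most at $C'/S$ and is unchanged during the return phase. At every step the two children have opposite increments, and both have $G\le\bar G$. The modulus of the increment is therefore at most the current deficit, and the deficit at most doubles. Consequently, all increments along our branch in the cycling phase are bounded by $2^{T(k+2)}C'/S$.

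By (4.1), such an increment at a step with direction $\vartheta_i$ equals

$$\pi(N_i)\big((U_i-U_0)H_j''+(E_i-E_0)c_i\big).$$

Thus $H_j''=-s_ic_i+O(2^{T(k+2)}/S)$. The sum of $H_j''N(\theta_j)$ over the cycling phase is a difference of two partial sums of the response, so its norm is at most $2C$. It follows that

$$T\,\Big|\sum_{i=1}^{k+2}s_ic_iN_i\Big|\le2C+O\big(T\,2^{T(k+2)}/S\big).$$

Let first $S\to\infty$ and then $T\to\infty$. We get $\sum s_ic_iN_i=0$. The uniqueness of (4.2) shows that the $s_i$ are equal. □

**Proposition 7** *Let $U,E$ be bounded Borel functions on $V\times I$. Suppose that, for some $C$, every pattern with directions in $I$ has, for almost every $y\in V$, a response with bound $C$ satisfying*

$$H_j'-U(y,\theta_j)H_j''=E(y,\theta_j)h_j\quad\text{for all }j.$$

*Then $1$, $U(y,\cdot)$ and $E(y,\cdot)$ are linearly dependent in $L^2(I)$ for almost every $y\in V$.*

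Proof:
For each tuple of pairwise non-parallel directions in $I$, Theorem 6 applies at almost every $y$, because its family of patterns is countable. By Fubini's theorem, for almost all $y$ and $\vartheta_0$ the quotient

$$\frac{E(y,\theta)-E(y,\vartheta_0)}{U(y,\theta)-U(y,\vartheta_0)}$$

is almost everywhere constant on the set where its denominator is nonzero.

Three real numbers are either all equal, or one of them differs from both others. Hence, for almost every $y$, the points $(U,E)(y,\vartheta_i)$, $i=0,1,2$, are collinear for almost every triple of directions. The Gram determinant of $1,U(y,\cdot),E(y,\cdot)$ equals

$$\frac16\int_{I^3}\Big(\det\big[\,1,\ U(y,\vartheta_i),\ E(y,\vartheta_i)\,\big]_{i=0,1,2}\Big)^2d\vartheta_0\,d\vartheta_1\,d\vartheta_2,$$

so it vanishes. □

## 5 Generic uniqueness

Assume I and II, and fix $F\in\{R,P\}$. There are increasing sets $\mathcal M_M\subset X_M^k$, $M\in\mathbb N$, which are compact in $W^{k,1}$ and cover $\mathcal M$. Give

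$$\mathcal T_M=\mathcal M_M\times(X^k_M)^2$$

the product of the $W^{k,1}$ topology and the weak* topologies. It is compact and metrizable. For $(\mu,q)\in\mathcal T_M$ with $q=(\tilde f,\tilde\mu)$, put

$$E=e^{\Lambda(\tilde\mu-\mu)} .$$

Let $V$ and $I$ be as in Section 3. Means, variances and covariances are taken in $\theta\in I$ with normalized measure. Define

$$\begin{aligned}
\mathcal C_1&=\{(\mu,q)\in\mathcal T_M:\ \operatorname{Var}E(x,\cdot)\ge1/M\text{ for a.e. }x\in V\},\\
\mathcal C_0&=\{(\mu,q)\in\mathcal C_1:\ U_q(x,\cdot)\in\operatorname{span}\{1,E(x,\cdot)\}\text{ on }I\text{ for a.e. }x\in V\},\\
\mathcal B_i&=\{f\in\mathcal A:\ F(q)=F(f,\mu)\text{ on }V\times I\text{ for some }(\mu,q)\in\mathcal C_i\}.
\end{aligned}$$

By Proposition 2, the functions $E$, $U_q$ and the data depend continuously on $(f,\mu,q)$ with values in $L^2(V\times I)$. Hence the $\mathcal C_i$ are compact and the $\mathcal B_i$ are closed.

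**Proposition 8** *The sets $\mathcal B_0$ and $\mathcal B_1$ are nowhere dense in $\mathcal A$.*

Proof:
*A common construction.* Suppose that a nonempty open set $\mathcal O\subset\mathcal A$ is contained in $\mathcal B_i$. Choose $f\in\mathcal O$. If $\mathcal A$ is the nonnegative cone, add a small bump so that $f>0$ on $\operatorname{supp}\chi$. For small $\varepsilon>0$, all functions $f_n=f+\varepsilon\varphi_n$ lie in $\mathcal O$.

Choose $(\mu_n,q_n)\in\mathcal C_i$ with $F(q_n)=F(f_n,\mu_n)$ on $V\times I$. Along a subsequence, $(\mu_n,q_n)\to(\mu,q)\in\mathcal C_i$. With $p=(f,\mu)$, Proposition 2 gives $F(q)=F(p)$ on $V\times I$. It also shows that $(-w_p,w_q)(x+t\theta,\theta)$ is an annihilator of

$$z_n=(f_n-f,\ \mu_n-\mu,\ q_n-q).$$

The proof of Proposition 5 applies unchanged to subsequences of $(\varphi_n)$. So every pattern with directions in $I$ has responses, with a common bound, for which

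$$H_j'(y,\cdot)-U_q(y,\theta_j)H_j''(y,\cdot)=E(y,\theta_j)\,h_j\qquad\text{for a.e. }y\in V. \tag{5.1}$$

*The set $\mathcal B_0$.* Let $i=0$, and let $E_n$ belong to $(\mu_n,q_n)$. Then $U_{q_n}=a_n(x)+b_n(x)E_n$ on $V\times I$, where

$$b_n=\frac{\operatorname{Cov}(U_{q_n},E_n)}{\operatorname{Var}E_n},\qquad a_n=\operatorname{mean}(U_{q_n}-b_nE_n).$$

These functions are bounded in $W^{k,\infty}(V)$. They converge in $L^2(V)$, and thus in $C^{k-1}$ if $k\ge1$, to functions $a,b$ with $U_q=a+bE$. Therefore

$$\nabla^k(U_{q_n}-U_q)-b\,\nabla^k(E_n-E)=\nabla^k(a_n-a)+E\,\nabla^k(b_n-b)+o(1)$$

in $L^1(V)$, uniformly in $\theta\in I$. This has the form (3.1). So the kernel of $U_{q_n}$ minus $b(x)$ times the kernel of $E_n$ is a second annihilator.

For SPECT, the kernel of $E_n$ vanishes for $t<0$. Equation (3.3) for $t<0$ then says that the left-hand side of (5.1) is zero. This is impossible for the pattern $d=1$, $h_1=\cos\tau_1$.

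For PET, $U_q$ and $E$ are constant along lines. Equation (3.3) gives $H_j'(y,\cdot)=b(x)E(y,\theta_j)H_j''(y,\cdot)$ for almost all pairs $x,y\in V$ on a line with direction $\theta_j$. Together with (5.1) and $U_q=a+bE$, this yields

$$-a(x)H_j''(y,\cdot)=E(y,\theta_j)h_j . \tag{5.2}$$

The pattern $h_1=\cos\tau_1$ shows that $a$ is nonzero and constant on almost every chord of $V$ with direction $\theta_1$. As $\theta_1\in I$ is arbitrary, $a$ is constant on $V$.

By (5.2), the responses $(-aH_j'',0)$ satisfy the hypothesis of Proposition 7 for every choice of $U$. Take for $U$ first an angular coordinate $\phi$ on $I$ and then $\phi^2$. For almost every $y$,

$$E(y,\cdot)\in\operatorname{span}\{1,\phi\}\cap\operatorname{span}\{1,\phi^2\}.$$

Thus $E(y,\cdot)$ is constant, contrary to $\operatorname{Var}E\ge1/M$. In both cases $\mathcal B_0$ has empty interior.

*The set $\mathcal B_1$.* If $\mathcal B_1$ has nonempty interior, we may now take $\mathcal O\subset\mathcal B_1\setminus\mathcal B_0$. By (5.1) and Proposition 7, the functions $1,U_q(y,\cdot),E(y,\cdot)$ are linearly dependent for almost every $y\in V$. Since $E(y,\cdot)$ is not constant, $(\mu,q)\in\mathcal C_0$. But then $f\in\mathcal B_0$, a contradiction. □

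We first obtain a local result, which needs only a thin bundle of oriented lines.

**Theorem 9** *Let I and II hold. There is a dense $G_\delta$ set $\mathcal G\subset\mathcal A$ with the following property. Let $F\in\{R,P\}$, $f\in\mathcal G$ and $\mu\in\mathcal M$, and let $(\tilde f,\tilde\mu)$ satisfy III. Let $V\subset\Omega$ be open and connected, and let $I$ be an arc. If*

$$F(\tilde f,\tilde\mu)=F(f,\mu)\quad\text{on }V\times I,$$

*then $\Lambda(\tilde\mu-\mu)$ is constant on $V\times I$. For SPECT, moreover, $\tilde\mu=\mu$ on $V$.*

Proof:
Remove from $\mathcal A$ the sets $\mathcal B_1$ for both operators, all $M\in\mathbb N$, all rational discs with closure in $\Omega$, and all arcs with rational end angles. By Proposition 8 and Baire's theorem, what remains is a dense $G_\delta$ set $\mathcal G$.

By (2.2), $\operatorname{Var}E(x,\cdot)$ is continuous in $x$. Suppose that it is positive at a point of $V$. Then, for some rational subarc of $I$, it has a positive lower bound on a small rational disc in $V$. For large $M$ this places $f$ in one of the removed sets.

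Hence $m=\tilde\mu-\mu$ satisfies $\Lambda m(x,\theta)=c(x)$ on $V\times I$. For PET we get $\theta\cdot\nabla c=0$ for $\theta\in I$, so $c$ is constant. For SPECT we get $\theta\cdot\nabla c=-m$ in distributions. Three distinct points of a circle are affinely independent, so $\nabla c=0$ and $m=0$ on $V$. □

We can now state the main result.

**Theorem 10** *Let I–III hold, with $f\in\mathcal G$ and $\mu\in\mathcal M$. Let $F\in\{R,P\}$, and assume that $F(\tilde f,\tilde\mu)=F(f,\mu)$ on all lines with direction in some arc $I$.*

*(a) There is $c\in\mathbb R$ with $\tilde f=e^cf$ on $\mathbb R^2$ and $\Lambda(\tilde\mu-\mu)=c$ on $\Omega\times I$.*

*(b) If $\tilde\mu=\mu$ outside $\Omega$, then $(\tilde f,\tilde\mu)=(f,\mu)$.*

*(c) If $F=R$ and $I=S^1$, then $(\tilde f,\tilde\mu)=(f,\mu)$ without the assumption in (b).*

Proof:
Put $m=\tilde\mu-\mu$. Theorem 9 with $V=\Omega$ gives $\Lambda m=c$ on $\Omega\times I$.

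(a) Since $f$ vanishes outside $\Omega$, we have $F(e^cf,\tilde\mu)=F(f,\mu)$ on $\mathbb R^2\times I$. Hence $F(\tilde f-e^cf,\tilde\mu)=0$ there. Apply Proposition 3, with attenuation $\tilde\mu$ for SPECT and attenuation $0$ for PET.

(b) For SPECT, Theorem 9 gives $m=0$ in $\Omega$. So $m=0$ everywhere and $c=0$.

For PET, choose $\theta\in I$ such that a supporting line with direction $\theta$ touches the convex hull of $\overline\Omega$ in a single point. All but countably many directions have this property. Nearby parallel lines on the inner side meet $\Omega$, in sets of arbitrarily small length. Since $m$ is bounded, $c=0$. Thus $Lm=0$ on $\mathbb R^2\times I$, and Proposition 3 gives $m=0$.

(c) We use the unique continuation argument for Riesz potentials, cf. [14]. Assume $0\in\Omega$. Then $m=0$ near $0$, and

$$\int\frac{m(y)}{|x-y|}\,dy=\int_{S^1}Dm(x,\theta)\,d\theta=2\pi c\qquad\text{for }x\text{ near }0 .$$

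Identify $\mathbb R^2$ with $\mathbb C$ and apply $\partial_x^j\bar\partial_x^l$ at $x=0$. This gives

$$\int m(y)\,|y|^{-1}y^{-j}\bar y^{-l}\,dy=0\qquad\text{for all }j,l\ge0,\ (j,l)\ne(0,0).$$

By the Stone–Weierstrass theorem, these monomials in $1/y$ and $1/\bar y$ span a dense subspace of $C(\operatorname{supp}m)$. So $m=0$ and $c=0$. □

Part (a) describes the ambiguity exactly, because its two identities imply equality of the data. Nonzero constants do occur. Let $\Omega\subset B_r$. Every even function in $C_c^\infty(\mathbb R)$ is the Radon transform of a smooth radial function with the same support radius. So there is a smooth $m$ supported in $B_{3r}$ with $Lm=c$ on all lines that meet $B_{2r}$.

Then $(e^cf,\mu+m)$ and $(f,\mu)$ have the same PET data. If $m$ is translated by $5r\theta_0$, they have the same SPECT data for all directions within the angle $1/5$ of $\theta_0$. Hence the assumption in (b) cannot be dropped.

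## 6 Tikhonov regularization

We return to the question raised in the introduction. Take $k=0$, let $\mathcal A$ be the nonnegative cone, and let $\mathcal M$ consist of all elements of $X^0$ of bounded variation. For $K>0$ let

$$\mathcal D_K=\{(f,\mu)\in L^2(\Omega)^2:\ 0\le f,\mu\le K\},$$

with all functions extended by zero. We regard the data as elements of $L^2(\mathbb R\times I)$ by setting $x=s\theta^\perp$. For an a priori guess $\bar p\in L^2(\Omega)^2$ consider

$$\Phi_\alpha(p)=\|g^\delta-F(p)\|^2+\alpha\|p-\bar p\|^2 .$$

**Theorem 11** *Let $F\in\{R,P\}$ and let $I$ be any arc. Let $p_*=(f_*,\mu_*)\in\mathcal D_K$ with $f_*\in\mathcal G$ and $\mu_*\in BV(\mathbb R^2)$, and let $\|g^\delta-F(p_*)\|\le\delta$. Then $\Phi_\alpha$ has global minimizers $p_\alpha^\delta$ on $\mathcal D_K$. If $\alpha\to0$ and $\delta^2/\alpha\to0$, then for every $\bar p$ and every choice of minimizers*

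$$\|p^\delta_\alpha-p_*\|_{L^2(\Omega)^2}\to0 .$$

Proof:
We follow the standard argument of [9]. The set $\mathcal D_K$ is weakly compact, and $F$ is weakly continuous on it by Proposition 2. So minimizers exist. The inequality

$$\Phi_\alpha(p^\delta_\alpha)\le\delta^2+\alpha\|p_*-\bar p\|^2$$

gives $F(p^\delta_\alpha)\to F(p_*)$ and $\limsup\|p^\delta_\alpha-\bar p\|\le\|p_*-\bar p\|$. Every weak cluster point has the same data as $p_*$ and equals $p_*$ by Theorem 10(b). Weak convergence and the bound on the norms imply strong convergence. □

We close with the limits of these results. Genericity is meant in the sense of Baire, so the theorems do not decide uniqueness for a prescribed phantom. The proof needs a finite $k$ and bounded $k$-th derivatives of the competing pair. It covers neither generic $C^\infty$ activities nor unbounded competitors in $L^2$. Finally, it gives no stability estimate, and therefore no rate in Theorem 11.
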